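# Optimal Goodness-of-Fit Estimation for Causal Velocity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal velocity models decide between $X\to Y$ and $Y\to X$ by comparing a goodness-of-fit criterion in the two directions. Xi et al. (2025) showed that their criterion can be estimated as fast as the score of the data, which is at best $n^{-1/3}$ for the score estimators they cite. We show that score estimation does not limit the rate. For scores of Hölder smoothness $\beta$, the minimax rate for the same criterion is $n^{-\min\{1/2,\,2\beta/(2\beta+3)\}}$. We then remove the need for scores to exist. A weak form of the criterion is defined for any conditional law of the effect, and it equals the squared $L^2$ error of the candidate velocity. For velocities of smoothness $\beta$, its minimax rate is $n^{-\min\{1/2,\,4\beta/(4\beta+5)\}}$, uniformly over all noise distributions, including discrete, singular and heavy-tailed ones. Upper and lower bounds match, except for a logarithm at the one value of $\beta$ where each exponent reaches $1/2$. The resulting discovery rule is consistent without any smoothness in the anticausal direction.

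## 1. Introduction

Observational data can orient the edge between two variables only if the admissible mechanisms are restricted. Additive noise (Hoyer et al., 2008) and location-scale noise (Immer et al., 2023) are the usual restrictions. One fits the model in both directions and keeps the better fit. Ideally, the guarantees for this procedure should depend on the mechanism and not on the noise distribution.

Xi et al. (2025) enlarged the range of usable mechanisms by describing them through a *causal velocity*, the derivative of the counterfactual outcome with respect to the cause. They proved that a velocity generates a smooth distribution exactly when it satisfies an identity involving the scores. The mean squared violation of this identity is their goodness-of-fit (GoF) criterion $\mathbf L$. Their consistency theorem bounds the error of a plug-in estimate of $\mathbf L$ by the error of the score estimates. This leaves two gaps. The rate is well below $n^{-1/2}$, with no lower bound to compare it to. Moreover, the noise must have a smooth positive density.

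In this work we close both gaps by estimating the GoF directly, as a quadratic functional.

| Criterion | Main assumption | Rate | Reference |
|---|---|---|---|
| $\mathbf L$ | RKHS scores, estimable at rate $n^{-1/\alpha}$, $3\le\alpha\le4$ | $n^{-1/\alpha}$ | Xi et al. (2025) |
| $\mathbf L$ | RKHS scores, differentiable kernel | $n^{-1/2}$ | Theorem 4.1 |
| $\mathbf L$ | $\beta$-smooth scores | $n^{-\min\{1/2,\,2\beta/(2\beta+3)\}}$, optimal | Theorem 4.2 |
| $\mathbf D$ (weak form) | $\beta$-smooth velocity, **any noise** | $n^{-\min\{1/2,\,4\beta/(4\beta+5)\}}$, optimal | Theorem 4.2 |

**Contributions.** Our main result, Theorem 4.2, gives the minimax rates for $\mathbf L$ and for its weak form $\mathbf D$. One closed-form construction attains both. The lower bound for $\mathbf D$ already holds for additive Gaussian noise, so allowing non-additive mechanisms and arbitrary noise costs nothing in the rate. A $C^1$ velocity gives $n^{-4/9}$, and any smoothness above $5/4$ gives $n^{-1/2}$. We also prove that the induced discovery rule is consistent.

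The estimators use the value of $\beta$, and we do not study adaptation to it. The paper is theoretical and contains no experiments.

**Outline.** Section 2 recalls the results we build on. Section 3 introduces the weak criterion. Section 4 presents the estimators and their rates, and Section 5 applies them to causal discovery. Section 6 discusses related work. All proofs are in Appendix A.

## 2. Background

### 2.1 Causal Velocity Models

Consider a structural causal model (SCM) $Y=f(X,\epsilon_y)$ on the real line, with $\epsilon_y$ independent of $X$ and each $f(x,\cdot)$ bijective. It has velocity $v$ if

$$\partial_x f(x,u)=v(f(x,u),x)\quad\text{for all }x,u .$$

We write $v$ for the true velocity and $w$ for a candidate. Both are continuous, and we regard them as functions of $z=(x,y)$. The data are $n$ independent draws from the law $P$ of $(X,Y)$. We write $\mu_x$ for the law of $Y$ given $X=x$.

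### 2.2 Score-Based Goodness-of-Fit

Suppose $P$ has a positive differentiable density $p$, with joint scores $s_x(x,y)$, $s_y(x,y)$ and marginal score $s_x(x)$. Put

$$\rho_w=s_x(x,y)+w\,s_y(x,y)+\partial_yw,\qquad \mathbf L(w)=\mathbb E\big[(\rho_w(X,Y)-s_x(X))^2\big].$$

Under their regularity conditions, Theorem 4.1 of Xi et al. (2025) says that $\rho_w=s_x(x)$ everywhere if and only if an SCM with velocity $w$ represents $P$.

Their Theorem 5.1 concerns a fixed $w\in C^1_b$. It assumes that the scores lie in reproducing kernel Hilbert spaces (RKHSs) with bounded kernels, and that they are estimated in RKHS norm at rate $n^{-1/\alpha}$. The plug-in estimate of $\mathbf L(w)$ then has error $O_p(n^{-1/\max\{\alpha,2\}})$. The attainable values they cite are $\alpha\in[3,4]$ (Zhou et al., 2020).

Throughout, $C^\beta$ is the Hölder space of functions with $\lceil\beta\rceil-1$ bounded derivatives, the last of which are Hölder of order $\beta+1-\lceil\beta\rceil$.

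## 3. Goodness-of-Fit without Scores

Fix a rectangle on which the fit is to be assessed. We call it the window and rescale it to $Q=[0,1]^2$. Let $\omega(x,y)=\omega_0(x)\omega_0(y)$, where $\omega_0$ is smooth, positive on $(0,1)$ and zero elsewhere. Suppose $X$ has a density that is positive on $[0,1]$. For $g\in C^1(Q)$, let $G_g(x,y)=\int_{-\infty}^y(\omega g)(x,t)\,dt$, and define

$$\nu(dx,dy)=\omega(x,y)\,\mu_x(dy)\,dx,\qquad \ell_w(g)=-\int_0^1\!\!\int\big(\partial_xG_g+w\,\omega g\big)\,d\mu_x\,dx. \tag{1}$$

The *weak GoF* is

$$\mathbf D(w)=\sup_{g\in C^1(Q)}\Big\{2\ell_w(g)-\int g^2\,d\nu\Big\}\in[0,\infty].$$

Like $\mathbf L$, it is convex in $w$ and requires no integration of the flow. It is defined whatever the laws $\mu_x$ are. The next result extends the characterization of Xi et al. to arbitrary noise. Its proof is the standard one for measure-valued continuity equations (cf. Ambrosio et al., 2008, Ch. 8).

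**Theorem 3.1.**

(i) *If $P$ is generated by an SCM with velocity $v$, then $\ell_w(g)=\int g\,(v-w)\,d\nu$ and*
$$\mathbf D(w)=\int(w-v)^2\,d\nu .$$

(ii) *Let $X$ have a positive density on $\mathbb R$. Let $w\in C^1(\mathbb R^2)$ satisfy $|w|\le a(x)(1+|y|)$ with $a$ continuous. Then an SCM with velocity $w$ represents $P$ if and only if $\mathbf D(w)=0$ for every window.*

## 4. Estimating the Goodness-of-Fit

Both criteria reduce to quantities $\int\rho^2d\nu$ in which $\rho$ is unknown but $g\mapsto\int g\rho\,d\nu$ is easy to estimate. For $\mathbf D$ this is Theorem 3.1(i). For $\mathbf L$, integration by parts (Appendix A.2) gives

$$\mathbb E[g\rho_w]=-\mathbb E[\partial_xg+w\,\partial_yg],\qquad \mathbb E[g(X)s_x(X)]=-\mathbb E[g'(X)], \tag{2}$$

$$\mathbf L(w)=\mathbb E[\rho_w^2]-\mathbb E[s_x(X)^2]. \tag{3}$$

### 4.1 Root-$n$ Consistency for RKHS Scores

In the setting of Xi et al., extra differentiability of the kernel and the candidate makes their hypothesis on score estimators unnecessary.

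**Theorem 4.1.** *Suppose the three scores lie in RKHSs whose unit balls are bounded in $C^1_b$, and let $w\in C^2_b$. Then the estimator defined by (3) and (6) has error $O_p(n^{-1/2})$ for $\mathbf L(w)$.*

This result uses an ordinary ridge penalty. Reaching the optimal rates at low smoothness needs a correction.

### 4.2 A Corrected Ridge Estimator

Given a feature vector $\Phi$, let $A=\int\Phi\Phi^\top d\nu$ and $b=\int\Phi\rho\,d\nu$. Split the sample into four equal folds. From one fold each, form estimates $\hat A_1,\hat A_2$ of $A$ and $\hat b_1,\hat b_2$ of $b$. With $\hat H=(\hat A_1+I)^{-1}$, set

$$\hat T=2\,\hat b_1^\top\hat H\hat b_2-\hat b_1^\top\hat H(\hat A_2+I)\hat H\hat b_2. \tag{4}$$

Using two copies of $\hat b$ removes the bias caused by squaring. The second term removes the first-order error of $\hat H$.

**Features.** Let $\gamma=3/2$ for $\mathbf L$ and $\gamma=5/4$ for $\mathbf D$. Choose $\tau$ as follows:

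- if $\beta<\gamma$, take $\max\{\beta,1\}<\tau<\gamma$;
- if $\beta>\gamma$, take $\gamma<\tau<\beta$;
- if $\beta=\gamma$, take $\tau=\gamma$.

Put
$$r_n=n^{-\min\{1/2,\ \beta/(\beta+\gamma)\}},\qquad h=n^{-1/(2\min\{\beta,\gamma\}+2\gamma)},\qquad \lambda=h^{2\min\{\tau,\gamma\}} .$$

Let $e_1,e_2,\dots$ be the real trigonometric basis of period 4, ordered by frequency. The features are

$$\Phi_k(x,y)=\lambda^{-1/2}|k|^{-\tau}e_{k_1}(x)e_{k_2}(y),\qquad 1\le k_1,k_2\le\lceil1/h\rceil. \tag{5}$$

**The estimator $\hat{\mathbf D}$.** Divide $[0,1]$ into $\lfloor n/\log^2n\rfloor$ bins of equal length $\delta$. Within a fold, let $\hat\mu_x$ be the empirical law of those $Y_i$ whose $X_i$ lies in the bin of $x$. Substitute $\hat\mu_x$ for $\mu_x$ in (1). This gives $\hat A=\int\Phi\Phi^\top d\hat\nu$ and $\hat b=\hat\ell_w(\Phi)$. Let $\hat{\mathbf D}(w)$ be (4), or zero if some fold has an empty bin.

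**The estimator $\hat{\mathbf L}$.** To cover the plane, fix a smooth $\chi\ge0$ supported in $[-1,1]^2$ with $\sum_{j\in\mathbb Z^2}\chi(z-j)=1$. Use the features

$$\Phi_{j,k}(z)=e^{\sqrt{|j|}}\,\chi(z-j)\,\Phi_k(z-j),\qquad |j|\le(\log n)^{3/2}.$$

Estimate $\mathbb E[\rho_w^2]$ by (4), where $\hat A$ and $\hat b$ are fold averages of $\Phi\Phi^\top$ and $-(\partial_x\Phi+w\,\partial_y\Phi)$. Estimate $\mathbb E[s_x(X)^2]$ in the same way, with the one-variable version of these features and fold averages of $\Phi\Phi^\top$ and $-\Phi'$. Let $\hat{\mathbf L}(w)$ be the difference.

### 4.3 Minimax Rates

Let $\mathcal S_\beta(M)$ be the set of pairs $(w,P)$ with the following properties.

1. $P$ has a density with $0<p(z)\le Me^{-|z|/M}$.
2. On each square $z+[-1,1]^2$, the three scores, $w$ and $\partial_yw$ have $C^\beta$ norm at most $M(1+|z|)^M$.

This class allows Gaussian data and polynomial velocities, which the boundedness assumptions of Section 2.2 exclude.

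Let $\mathcal V_\beta(M)$ be the set of pairs $(w,P)$ with the following properties.

1. $X$ has a density that is at least $1/M$ on $[0,1]$.
2. $P$ is generated by an SCM whose velocity $v$ is $M$-Lipschitz in $y$ on $Q$.
3. Both $v$ and $w$ have $C^\beta(Q)$ norm at most $M$.

This class places no condition on the law of $\epsilon_y$, and no smoothness condition on the density of $X$.

**Theorem 4.2 (main result).** *Let $\beta>0$.*

(i) *If $\beta\ne3/2$, then uniformly over $\mathcal S_\beta(M)$,*
$$\hat{\mathbf L}(w)-\mathbf L(w)=O_p\big(n^{-\min\{1/2,\ 2\beta/(2\beta+3)\}}\big).$$

(ii) *If $\beta\ne5/4$, then uniformly over $\mathcal V_\beta(M)$,*
$$\hat{\mathbf D}(w)-\mathbf D(w)=O_p\big(n^{-\min\{1/2,\ 4\beta/(4\beta+5)\}}\big).$$

*At the excluded values of $\beta$, both errors are $O_p(n^{-1/2}\log n)$.*

(iii) *The exponents are optimal for every $\beta>0$. If $M$ is large enough, there is $c>0$ such that, for all large $n$ and every estimator $\hat F$,*
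$$\sup_{P:\,(0,P)\in\mathcal S_\beta(M)}\mathbb P\big(|\hat F-\mathbf L(0)|\ge c\,r_n\big)\ge c .$$
*The same holds for $\mathbf D$ and $\mathcal V_\beta(M)$, with the corresponding $r_n$. It does so even if $X$ is known to be uniform and the noise to be additive and standard Gaussian.*

Two features of the construction explain why arbitrary noise is harmless in (ii). First, the ridge penalty is a Sobolev norm with respect to Lebesgue measure. The proof therefore needs no lower bound on $A$, which can be degenerate when the noise is singular. Second, $G_g$ integrates in $y$. This damps high $y$-frequencies pointwise, so the variance is that of a one-dimensional problem, whatever $\mu_x$ is.

For basis models $w=\sum_{i=1}^K a_iw_i$ with fixed admissible $w_i$, both criteria and both estimators are quadratic polynomials in $a$. Such polynomials are determined by finitely many values. The upper bounds therefore also hold for the supremum of the error over bounded sets of coefficients.

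## 5. Consequences for Causal Discovery

Smoothness of the causal mechanism does not imply smoothness of the law of $X$ given $Y$. A discovery rule should not depend on the latter. Let $\tilde{\mathbf D}$ be the weak GoF with the roles of $X$ and $Y$ exchanged.

**Theorem 5.1.** *Let $\mathcal W$ and $\tilde{\mathcal W}$ be compact subsets of finite-dimensional spaces of continuous functions on $Q$. Suppose that:*

1. *the true velocity $v$ lies in $\mathcal W$, and $(v,P)\in\mathcal V_\beta(M)$;*
2. *$Y$ has a marginal density that is bounded below by a positive constant on $[0,1]$;*
3. *$\tilde{\mathbf D}(\tilde w)>0$ for every $\tilde w\in\tilde{\mathcal W}$.*

*Minimize the estimated weak GoF over $\mathcal W$ in the direction $X\to Y$, and over $\tilde{\mathcal W}$ in the direction $Y\to X$. With probability tending to one, the first minimum is the smaller.*

Condition 3 is the identifiability assumption that no backward candidate fits. A joint density need not exist, and $\tilde{\mathbf D}$ may be infinite.

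## 6. Related Work

**Velocity-Based Discovery.** The velocity parametrization and the criterion $\mathbf L$ are due to Xi et al. (2025). Chen et al. (2025) identify the velocity with the quantile partial effect, assuming smooth positive densities, and study identifiability. Root-$n$ estimation is known for some kernel criteria, such as the cocycle loss of Dance and Bloem-Reddy (2024). Wornbard et al. (2026) give debiased kernel tests for additive noise models. Those criteria are smoothed discrepancies, and they measure neither $\mathbf L$ nor the $L^2$ error of a velocity.

**Weak Continuity Equations.** The variational form of $\mathbf D$ is a localized version of the objective behind Action Matching (Neklyudov et al., 2023) and DICE (Blickhan et al., 2025). Nguyen and Malysheva (2026) analyze a score-free weak-form estimator of a drift. A recent preprint (arXiv:2612.36014) obtains minimax rates for velocity fields from snapshots without spatial smoothness of the density. The target in these works is the field itself. Even for additive Gaussian noise, the squared error of an optimal field estimate is $n^{-2\beta/(2\beta+3)}$ (Stone, 1982). A first-order correction with this remainder falls short of Theorem 4.2(ii) whenever $\beta<3/2$.

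**Quadratic Functionals.** Rates with an elbow at $n^{-1/2}$ are classical for integrals of squared derivatives and related functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1997). Our exponents are the ones that theory suggests, and our lower bounds use the random-sign method of Ingster (1987). Estimator (4) draws on higher-order influence functions with an empirical Gram matrix (Liu et al., 2017) and on double cross-fitting (Newey and Robins, 2018). Identity (2) and objective (6) are forms of score matching (Hyvärinen, 2005; Sriperumbudur et al., 2017). To our knowledge, the upper bounds for $\mathbf L$ and $\mathbf D$ are new, in particular their validity for $\mathbf D$ over all noise laws.

## A. Proofs

We write $a\lesssim b$ for $a\le Cb$, where $C$ depends neither on $n$ nor on the member of the class under consideration. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. We use the fact that $0\preceq S\preceq S'$ implies $\|S\|_F\le\|S'\|_F$.

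### A.1 Proof of Theorem 3.1

(i) The derivative of $x\mapsto G_g(x,f(x,u))$ is $\partial_xG_g+v\,\omega g$, evaluated on the curve. Since $G_g$ vanishes at $x=0$ and $x=1$, this derivative integrates to zero over $[0,1]$. It is bounded, so we may average over $u=\epsilon_y$ to get $\ell_v(g)=0$. Hence $\ell_w(g)=\int g(v-w)\,d\nu$. The formula for $\mathbf D$ follows because $C^1(Q)$ is dense in $L^2(\nu)$.

(ii) Necessity follows from (i). Conversely, $\mathbf D(w)=0$ forces $\ell_w=0$, by rescaling $g$. Given $\psi\in C_c^\infty(\mathbb R^2)$, choose a window whose interior contains its support, and take $g=\partial_y\psi/\omega$. Then $G_g=\psi$, so

$$\iint(\partial_x\psi+w\,\partial_y\psi)\,d\mu_x\,dx=0 .$$

By mollification this extends to $\psi\in C^1_c$.

Let $\varphi_{x,x'}$ be the flow of $w$, which is global and $C^1$, and let $U=\varphi_{X,0}(Y)$. Take $\psi=\eta_1(x)\eta_2(\varphi_{x,0}(y))$ with $\eta_1,\eta_2\in C_c^1$. The second factor is constant along the flow, so $\int\eta_1'(x)\,\mathbb E[\eta_2(U)\mid X=x]\,dx=0$. The conditional expectation is therefore almost everywhere constant. Thus $U$ is independent of $X$, and $Y=\varphi_{0,X}(U)$ is the required SCM. ∎

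### A.2 Proof of Theorem 4.1

If a function and one of its partial derivatives are continuous and integrable, that derivative integrates to zero. Apply this to $gp$, to $wgp$, and to $g$ times the density of $X$. This proves (2) for $g\in C^1_b$, both under the hypotheses of Theorem 4.1 and on $\mathcal S_\beta(M)$. Taking $g=g(x)$ in both identities gives $\mathbb E[\rho_w\mid X]=s_x(X)$, which proves (3).

Let $\mathcal H$ be the RKHS containing the joint scores. For $u=(g_1,g_2,a)\in\mathcal H\oplus\mathcal H\oplus\mathbb R$, put $g_u=g_1+wg_2+a\,\partial_yw$. Then $\|g_u\|_{C^1_b}\lesssim\|u\|$, and $\rho_w=g_{u^*}$ for some $u^*$. With $P_n$ the empirical mean, define

$$\hat K=\sup_u\big\{J(u)-n^{-1/2}\|u\|^2\big\},\qquad J(u)=P_n\big[-2(\partial_x+w\partial_y)g_u-g_u^2\big]. \tag{6}$$

By (2), $J(u^*)=\mathbb E[\rho_w^2]+O_p(n^{-1/2})$. Also by (2), the linear functional $Z(u)=P_n[-(\partial_x+w\partial_y)g_u-\rho_wg_u]$ is an average of independent, bounded, centered elements of a Hilbert space. So $\|Z\|=O_p(n^{-1/2})$.

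Expanding the square gives $J(u)=J(u^*)+2Z(u-u^*)-P_n[g_{u-u^*}^2]$. Therefore

$$-n^{-1/2}\|u^*\|^2\le\hat K-J(u^*)\le2\|Z\|\|u^*\|+n^{1/2}\|Z\|^2,$$

and $\hat K=\mathbb E[\rho_w^2]+O_p(n^{-1/2})$. The same argument applies to $\mathbb E[s_x(X)^2]$, with $J(g)=P_n[-2g'-g^2]$ on the marginal RKHS. Now subtract, using (3). ∎

### A.3 Error of the Corrected Ridge Estimator

The next two lemmas use the following assumptions.

- The features $\Phi$ take values in $\mathbb R^N$, with $|\Phi|^2\le\kappa$ and $\kappa\log(2N)/n\to0$.
- The four estimates in (4) are independent.
- Each $\hat A_m$ equals $\sum_i\int\Phi\Phi^\top d\nu_i$. Here the $\nu_i$ are independent random nonnegative measures of mass $\lesssim1/n$, and $\sum_i\mathbb E\nu_i=\nu$.
- Each $\hat b_m$ has mean $b$ and covariance $S_m$, with $\|S_m\|_F\le\sigma$.

The vector $b$ is arbitrary. Put $B=A+I$, $\theta=B^{-1}b$, $g=\theta^\top\Phi$, and

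$$T=b^\top\theta=\int g^2d\nu+|\theta|^2,\qquad \zeta_1=\frac1n\int|\Phi|^2g^2\,d\nu,\qquad \zeta_2=\Big(\frac1n\int g^4\,d\nu\Big)^{1/2}.$$

**Lemma A.1.** $\hat T-T=O_p(\sigma+\sqrt\sigma\,|\theta|+\zeta_1+\zeta_2)$, *uniformly under these assumptions.*

*Proof.* By independence and Cauchy–Schwarz, every scalar or vector function $\psi$ satisfies

$$\mathbb E\Big|\sum_i\int\psi\,d\nu_i-\int\psi\,d\nu\Big|^2\lesssim\frac1n\int|\psi|^2d\nu. \tag{7}$$

*Step 1: the inverse.* We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $N\times N$ matrices have norm at most $R$ and their sum has mean $I$, then the sum dominates $I/2$ with probability at least $1-Ne^{-1/(8R)}$.

Apply this to $B^{-1/2}(\hat A_1+I)B^{-1/2}$, splitting the deterministic part into small summands, with $R\lesssim\kappa/n$. With probability tending to one,
$$0\preceq V:=B^{1/2}\hat HB^{1/2}\preceq2I .$$
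We work on this event. Writing $\|u\|_B^2=u^\top Bu$, we then have $\|\hat Hu\|_B\le2|B^{-1/2}u|\le2|u|$.

Let $\bar\theta=\hat Hb$ and $\Delta=\|\bar\theta-\theta\|_B$. Since $\bar\theta-\theta=-\hat H(\hat A_1-A)\theta$, inequality (7) with $\psi=\Phi g$ gives $\Delta^2=O_p(\zeta_1)$.

*Step 2: the vectors $\hat b_m$.* Replacing $\hat A_2$ by $A$ in (4) gives $T'=\hat b_1^\top W\hat b_2$, where
$$W=2\hat H-\hat HB\hat H=B^{-1/2}(2V-V^2)B^{-1/2}.$$
Hence $0\preceq W\preceq I$. Direct calculation shows that
$$b^\top Wb=T-\Delta^2,\qquad Wb=\bar\theta+\hat HB(\theta-\bar\theta),$$
so $|Wb|\le|\theta|+3\Delta$. Given $\hat A_1$, the variable $T'$ has mean $T-\Delta^2$ and variance
$$(Wb)^\top(S_1+S_2)Wb+\operatorname{tr}(WS_1WS_2)\le2\sigma|Wb|^2+\sigma^2 .$$
Thus $T'-T=O_p(\sigma+\sqrt\sigma|\theta|+\zeta_1)$.

*Step 3: the matrix $\hat A_2$.* Let $g_m=(\hat H\hat b_m)^\top\Phi$. Given the other three estimates, $\hat T-T'$ is centered. By (7), its variance is $\lesssim n^{-1}\int g_1^2g_2^2\,d\nu$.

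Put $\bar g=\bar\theta^\top\Phi$ and $q_m=\Phi^\top\hat HS_m\hat H\Phi$. Averaging over $\hat b_1$ and $\hat b_2$ gives
$$\mathbb E\big[(\hat T-T')^2\mid\hat A_1\big]\lesssim\frac1n\int(\bar g^2+q_1)(\bar g^2+q_2)\,d\nu\lesssim\frac1n\int(\bar g^4+q_1^2+q_2^2)\,d\nu .$$

We have $(\bar g-g)^2\le\kappa\Delta^2$ and $\int(\bar g-g)^2d\nu\le\Delta^2$. Hence $\int\bar g^4d\nu\lesssim n\zeta_2^2+\kappa\Delta^4$.

Next, $\hat H\preceq I$ gives $q_m^2\le\kappa|S_m\hat H\Phi|^2$. Since $\hat HA\hat H\preceq4I$,
$$\int q_m^2\,d\nu\le\kappa\operatorname{tr}(S_m\hat HA\hat HS_m)\le4\kappa\sigma^2 .$$
As $\kappa/n\to0$, we conclude that $\hat T-T'=O_p(\zeta_2+\zeta_1+\sigma)$. ∎

**Lemma A.2.** *Let $r\ge n^{-1/2}$. Suppose that $\sigma\lesssim r$, and that $b=\int\Phi\rho\,d\nu+d$ with $|d|^2\lesssim r$. Suppose also that some $g_0=\theta_0^\top\Phi$ satisfies*

$$|\theta_0|^2+\int(\rho-g_0)^2d\nu\lesssim r,\qquad\int g_0^4\,d\nu\lesssim1,\qquad\int|\Phi|^2g_0^2\,d\nu\lesssim nr. \tag{8}$$

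*Then $\hat T=\int\rho^2d\nu+O_p(r)$.*

*Proof.* We have $T=\max_u(2u^\top b-u^\top Bu)=\int\rho^2d\nu-\min_u\mathcal E(u)$, where
$$\mathcal E(u)=\int(\rho-u^\top\Phi)^2d\nu+|u-d|^2-|d|^2 .$$
The minimizer is $\theta$, and $-|d|^2\le\mathcal E(\theta)\le\mathcal E(\theta_0)\lesssim r$. Hence $T=\int\rho^2d\nu+O(r)$ and $|\theta|^2+\int(\rho-g)^2d\nu\lesssim r$.

It follows that $\int(g-g_0)^2d\nu\lesssim r$ and $\sup(g-g_0)^2\lesssim\kappa r$. By (8), $\zeta_1\lesssim r+\kappa r/n$ and $\zeta_2^2\lesssim1/n+\kappa r^2/n$. Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 4.2: Upper Bounds

Let $r=r_n$ if $\beta\neq\gamma$, and $r=r_n\log n$ if $\beta=\gamma$. Note that $r_n=h^{2\min\{\beta,\gamma\}}$ and $nr_n=h^{-2\gamma}$. We first record three facts about the features (5).

*Size.* Since $\tau>1$,
$$|\Phi|^2\lesssim\lambda^{-1}\le nr_n,\qquad|\partial_x\Phi|^2+|\partial_y\Phi|^2\lesssim h^{-2}nr_n. \tag{9}$$

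*Approximation.* Let $\rho$ have $C^\beta$ norm at most 1 on $Q$ or on $[-1,1]^2$. Extend it to a periodic function with $C^\beta$ norm $\lesssim1$. By Jackson's theorem and Parseval's identity, its coefficients satisfy $\sum_{|k|\ge t}c_k^2\lesssim t^{-2\beta}$. Let $g_0=\theta_0^\top\Phi$ be its de la Vallée Poussin mean of degree comparable to $1/h$. Then

$$\|\rho-g_0\|_\infty^2\lesssim h^{2\beta}\le r,\qquad|\theta_0|^2\le\lambda\sum_k|k|^{2\tau}c_k^2\lesssim r, \tag{10}$$

where $k$ ranges as in (5). Indeed, by dyadic summation the last sum is $O(h^{2\beta-2\tau})$, $O(1)$ or $O(\log n)$ when $\beta<\gamma$, $\beta>\gamma$ or $\beta=\gamma$, respectively.

*A frequency sum.* In the same three cases, the sum below is $O(h^{4\tau-4\gamma})$, $O(1)$ or $O(\log n)$. Hence
$$\lambda^{-1}\Big(\sum_{m\le\lceil1/h\rceil}m^{4\gamma-1-4\tau}\Big)^{1/2}\lesssim nr. \tag{11}$$

**Proof of (i).** Here $\gamma=3/2$, and the features are the $\Phi_{j,k}$. Take $\nu=P$ and $\rho=\rho_w$. The $\nu_i$ are point masses of weight $4/n$, and $d=0$ by (2). By (9), we may take $\kappa=n^{1+o(1)}r_n$. Since $N$ is polynomial in $n$, we have $\kappa\log(2N)/n\to0$.

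On $j+[-1,1]^2$, the $C^\beta$ norm of $\rho_w$ is $\lesssim(1+|j|)^{2M}$. Apply (10) on each of these squares, and combine the approximations using the weights $\chi(\cdot-j)$. The result $g_0=\theta_0^\top\Phi$ satisfies
$$|\theta_0|^2\lesssim r\sum_je^{-2\sqrt{|j|}}(1+|j|)^{4M}\lesssim r,\qquad|g_0(z)|\lesssim(1+|z|)^{2M}.$$
Moreover, $|g_0-\rho_w|\lesssim h^\beta(1+|z|)^{2M}$ for $|z|\le(\log n)^{3/2}-2$. By the tail bound on $p$, the remaining region contributes $o(1/n)$ to $\mathbb E(g_0-\rho_w)^2$. Finally, $|\Phi(z)|^2\lesssim nr\,e^{2\sqrt{|z|}}$. Integrating these bounds against $p$ gives (8).

For the covariance, each point lies in boundedly many of the squares. Parseval's identity on each square gives
$$n\,u^\top S_mu\lesssim\mathbb E\big[\big((\partial_x+w\partial_y)\,u^\top\Phi\big)^2\big]\lesssim\lambda^{-1}\sum_{j,k}e^{-|j|/(2M)}|k|^{2-2\tau}u_{j,k}^2 .$$
Here the decay of $p$ has absorbed the feature weights and the growth of $w$. So $S_m$ is dominated by a diagonal matrix, and (11) yields
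$$n\|S_m\|_F\lesssim\lambda^{-1}\Big(\sum_k|k|^{4-4\tau}\Big)^{1/2}\lesssim nr .$$

By Lemma A.2, $\mathbb E[\rho_w^2]$ is estimated with error $O_p(r)$. The argument for $\mathbb E[s_x(X)^2]$ is the same: the density of $X$ has exponential tails, and each sum runs over a one-dimensional index set and is no larger in order. Now use (3). ∎

**Proof of (ii).** Here $\gamma=5/4$. Let $\bar\mu_x$ be the law of $Y$ given that $X$ lies in the bin of $x$. Define $\bar\nu$ and $\bar\ell_w$ by (1), with $\bar\mu_x$ in place of $\mu_x$.

*Step 1: sampling.* Each bin has probability at least $\delta/M$, and $n\delta\ge\log^2n$. By the binomial Chernoff bound and a union bound, with probability tending to one every fold has at least $n\delta/(8M)$ points in every bin. Condition on bin labels with this property.

The responses in the bins are then independent, each with the law $\bar\mu_x$ of its bin. An observation in a bin that contains $n'$ points of its fold contributes a measure $\nu_i$ of mass $\lesssim\delta/n'\lesssim1/n$. So the assumptions of Section A.3 hold with measure $\bar\nu$, vector $b=\bar\ell_w(\Phi)$, and $\kappa\lesssim nr_n$.

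*Step 2: covariance.* By independence, and Cauchy–Schwarz within each bin,
$$n\,u^\top S_mu\lesssim\iint\big(\partial_xG_{u^\top\Phi}\big)^2d\bar\mu_x\,dx+\iint\big(w\,\omega\,u^\top\Phi\big)^2d\bar\mu_x\,dx .$$
The second quadratic form has trace $\lesssim nr_n$ by (9). Its Frobenius norm obeys the same bound.

For the first form, let $E_l(y)=\int_{-\infty}^y\omega_0e_l$. Integration by parts gives $\sup_y|E_l(y)|\lesssim1/l$. We have
$$\partial_xG_{u^\top\Phi}=\lambda^{-1/2}\sum_{k_2}a_{k_2}(x)E_{k_2}(y),\qquad a_{k_2}=\sum_{k_1}u_k|k|^{-\tau}(\omega_0e_{k_1})' .$$
Since $\sum_ll^{2/3}E_l(y)^2\lesssim1$, Cauchy–Schwarz gives
$$\big(\partial_xG_{u^\top\Phi}\big)^2\lesssim\lambda^{-1}\sum_{k_2}k_2^{-2/3}a_{k_2}(x)^2 .$$
The right side does not depend on $y$. By Parseval's identity in $x$, the first form is therefore $\lesssim\lambda^{-1}\sum_kk_1^{2-2\tau}k_2^{-2/3}u_k^2$, for any laws $\bar\mu_x$. By (11), its Frobenius norm is
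$$\lesssim\lambda^{-1}\Big(\sum_{k_1}k_1^{4-4\tau}\sum_{k_2}k_2^{-4/3}\Big)^{1/2}\lesssim nr .$$
Hence we may take $\sigma\lesssim r$. Steps 1 and 2 used only the lower bound on the density of $X$ and the boundedness of $w$ on $Q$.

*Step 3: binning.* Couple $\mu_x$ and $\bar\mu_x$ as the laws of $f(x,\epsilon_y)$ and $f(X',\epsilon_y)$. Here $X'$ is independent of $\epsilon_y$ and has the law of $X$ conditioned on the bin of $x$. Because $|v|\le M$ on $Q$, a causal curve clipped to $[0,1]$ is $M$-Lipschitz for $x\in[0,1]$. The two clipped values thus differ by at most $M\delta$.

The function $\partial_xG_g+v\,\omega g$ depends on $y$ only through its clipped value. It is Lipschitz in $y$, with constant $\lesssim\|g\|_{C^1(Q)}$. Since $\ell_v=0$, we obtain $|\bar\ell_v(g)|\lesssim\delta\|g\|_{C^1(Q)}$.

Put $\rho=v-w$ and $d=\bar\ell_v(\Phi)$, so that $b=\int\Phi\rho\,d\bar\nu+d$. Apply the last bound to $g=u^\top\Phi$ with $|u|=1$. By (9) and $h^{-2}\le n^{4/5}$,
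$$|d|^2\lesssim\delta^2h^{-2}nr_n\lesssim n^{-1/5}(\log n)^4\,r_n\lesssim r .$$
The same coupling, applied to $\omega\rho^2$, gives
$$\Big|\int\rho^2d\bar\nu-\mathbf D(w)\Big|\lesssim\delta^{\min\{\beta,1\}}\lesssim r .$$

*Step 4: conclusion.* The function $g_0$ from (10) is uniformly bounded, so (9) and (10) give (8) for $\bar\nu$. Lemma A.2 yields $\hat{\mathbf D}(w)=\int\rho^2d\bar\nu+O_p(r)=\mathbf D(w)+O_p(r)$. ∎

### A.5 Proof of Theorem 4.2: Lower Bounds

If two laws have bounded $\chi^2$ or Kullback–Leibler divergence, every test between them has error probability bounded away from zero (Tsybakov, 2009, Theorem 2.2). It suffices to exhibit a law of the sample and a mixture of such laws that are this close, and whose criterion values are separated by the claimed amount.

**The rate $n^{-1/2}$.** Let $Y=tX+\epsilon_y$ with $\epsilon_y$ standard Gaussian. For standard Gaussian $X$, we have $\mathbf L(0)=t^2$. For $X$ uniform on $[0,1]$,
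$$\mathbf D(0)=t^2\int\omega_0(x)\,\mathbb E\,\omega_0(tx+\epsilon_y)\,dx .$$
Both are smooth in $t$, with positive derivative at some small $t_0>0$. The samples at $t_0$ and $t_0+n^{-1/2}$ have bounded Kullback–Leibler divergence.

**The nonparametric rates.** Now take $h\asymp n^{-1/(2\beta+2\gamma)}$ with $1/h$ an integer. Let $\xi$ and $\xi'$ be independent vectors of independent uniform signs.

*For $\mathbf L$.* Let $p_0$ be the standard Gaussian density on $\mathbb R^2$, for which $\mathbf L(0)=0$. Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$ with $\int\psi(x,y)\,dy=0$ for all $x$. Let $z_l$ be the lower-left corners of the $h^{-2}$ grid cells of $Q$, and set
$$p_\xi=p_0+F_\xi,\qquad F_\xi(z)=h^{\beta+1}\sum_l\xi_l\,\psi\big((z-z_l)/h\big).$$

For large $n$, this is a density between $p_0/2$ and $2p_0$, with the same $X$-marginal as $p_0$. The function $\log(p_\xi/p_0)$ has bounded $C^{\beta+1}$ norm. So $(0,p_\xi)\in\mathcal S_\beta(M)$ for large $M$. Under $p_\xi$,
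$$\mathbf L(0)=\int\frac{(\partial_xF_\xi+xF_\xi)^2}{p_\xi}\gtrsim h^{2\beta},$$
because $\|\partial_xF_\xi\|_2\asymp h^\beta$ and $\|F_\xi\|_2\asymp h^{\beta+1}$.

We have $\int p_\xi p_{\xi'}/p_0=1+\sum_l\xi_l\xi'_la_l$ with $0\le a_l\lesssim h^{2\beta+4}$. The divergence between the mixture of the $p_\xi^{\otimes n}$ and $p_0^{\otimes n}$ therefore satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_l\xi_l\xi_l'a_l\Big)^n\le\prod_l\cosh(na_l)\le\exp\big(Cn^2h^{4\beta+6}\big)\lesssim1 .$$

*For $\mathbf D$.* Let $X$ be uniform on $[0,1]$ and $\epsilon_y$ standard Gaussian. Fix a nonzero $\psi\in C_c^\infty(0,1)$. Compare $Y=\epsilon_y$, for which $\mathbf D(0)=0$, with
$$Y=m_\xi(X)+\epsilon_y,\qquad m_\xi(x)=h^{\beta+1}\sum_{l=0}^{1/h-1}\xi_l\,\psi(x/h-l).$$

The velocity $m_\xi'$ has bounded $C^\beta$ norm, and
$$\mathbf D(0)=\int\omega_0(x)\,m_\xi'(x)^2\,\mathbb E\,\omega_0(m_\xi(x)+\epsilon_y)\,dx\gtrsim h^{2\beta}.$$
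The inner product of two single-observation likelihood ratios is
$$\int_0^1e^{m_\xi m_{\xi'}}dx\le1+a\sum_l\xi_l\xi'_l+Ch^{4\beta+4},\qquad a\asymp h^{2\beta+3}.$$
As before, $1+\chi^2\le\exp(Cnh^{4\beta+4}+Cn^2h^{4\beta+5})\lesssim1$.

In both cases the separation is $h^{2\beta}\asymp n^{-\beta/(\beta+\gamma)}$. Taking the larger of this and $n^{-1/2}$ proves (iii). ∎

### A.6 Proof of Theorem 5.1

The forward minimum is at most $\hat{\mathbf D}(v)$, which is $o_p(1)$ by Theorem 4.2(ii). We show that the backward minimum exceeds a positive constant with probability tending to one. Exchange the names of $X$ and $Y$, and drop the tildes. Steps 1 and 2 of the proof of Theorem 4.2(ii) still apply.

*Step 1: relative error.* Write the candidates as $w=\sum_{i=1}^Ka_iw_i$. Introduce a coefficient $a_0$ in front of $\partial_xG_g$ in (1), so that actual candidates have $a_0=1$. Then $T$ and $\hat T$ are quadratic forms in $a\in\mathbb R^{K+1}$, and $T$ is deterministic and nonnegative.

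We always have
$$|\theta|^2\le T,\qquad\zeta_1\le\kappa T/n,\qquad\zeta_2\le\sqrt{\kappa/n}\;T .$$
By Lemma A.1, $\hat T(a)-T(a)=o_p(1)$ along every deterministic sequence $a$ with $|a|^2+T(a)\le4$. Apply this to a basis that is orthonormal for the form $|a|^2+T(a)$, and to its pairwise sums. Polarization gives
$$\sup_{a\ne0}\frac{|\hat T(a)-T(a)|}{|a|^2+T(a)}=o_p(1). \tag{12}$$

*Step 2: a lower bound on $T$.* Trigonometric polynomials of period 4 are dense in $C^1(Q)$. Each candidate has $\mathbf D(w)>0$, and the candidate set is compact. So there are $c>0$ and finitely many such polynomials $g_1,\dots,g_J$ with
$$\max_j\Big\{2\ell_w(g_j)-\int g_j^2\,d\nu\Big\}\ge2c\quad\text{for every candidate }w .$$

By Lebesgue's differentiation theorem, $\bar\mu_x\to\mu_x$ weakly for almost every $x$. By bounded convergence, $\int g_j^2d\bar\nu\to\int g_j^2d\nu$ and $\bar\ell_w(g_j)\to\ell_w(g_j)$. The latter convergence is uniform over the candidates, since both sides are affine in their coefficients.

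For large $n$, we can write $g_j=u_j^\top\Phi$ with $|u_j|^2=O(\lambda)\to0$. Since $T=\max_u(2u^\top b-u^\top Bu)$, it follows that $T\ge c$ for all candidates once $n$ is large. By (12), the backward minimum is at least $c/2$ with probability tending to one. ∎
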